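\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eff}{\operatorname{eff}}

\begin{document}

\title{On Designs for Recursive Residuals in Arbitrary Linear Models:\\ the Sharp Efficiencies $1/4$ and $4\ee^{-2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear regression model can be checked while the data arrive by cumulating recursive least squares residuals. We study the design problem for this test in every model with continuous regression functions on an interval. The benchmark is the best test on the best design. Although the design points have to be visited in their natural order, every continuous alternative admits designs with asymptotic efficiency above $1/4$. They come from a threshold rule which, at every sample size, turns the lack of fit into a single shift in the mean of the residuals. The constant $1/4$ is best possible in polynomial regression of each degree at least two. It is also the limit of the optimal efficiency for testing a polynomial of high degree against the next degree. If the runs may be taken in any order, the sharp constant is $4\ee^{-2}$. Thus the constant $\ee^{-1}$, found by Bischoff for a jump in a constant mean, governs all linear models.
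\end{abstract}

\section{Introduction}

A manufacturer who inspects a running process wants to notice when its mean departs from the assumed law. The times of inspection can be chosen, but a time that has passed cannot be revisited. Let $[0,1]$ be the period of observation, let $f=(f_1,\dots,f_d)^\top$ be a vector of known continuous regression functions, and let $\F$ be their linear span. A \emph{design} is a sequence $D=(t_1,\dots,t_n)$ in $[0,1]$. It is \emph{ordered} if $t_1\le\dots\le t_n$. One observes successively
\begin{equation}\label{model}
Y_i=f(t_i)^\top\beta+\frac{\delta}{\sqrt n}\,g(t_i)+\varepsilon_i,\qquad i=1,\dots,n.
\end{equation}
Here $\beta\in\R^d$ is unknown, the errors are iid with mean $0$ and variance $1$, and the bounded function $g\notin\F$ is the shape of the deviation to be detected. The problem is to test $H_0:\delta=0$ against $K:\delta>0$.

For unrestricted tests the best design is known. It is the $T$-optimal design of Atkinson and Fedorov \cite{AF75}, and the attainable power is determined by
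$$
\Delta=\Delta(g)=\min_{\phi\in\F}\|g-\phi\|_\infty ,
$$
see Kiefer and Wolfowitz \cite{KW59} and Dette and Titoff \cite{DT09}. Further designs for lack-of-fit tests are given by Wiens \cite{W91} and by Bischoff and Miller \cite{BM00}, \cite{BM06}.

The standard sequential check is based on the partial sums of the recursive residuals of Brown, Durbin and Evans \cite{BDE75}. Harvey and Collier \cite{HC77} use their total sum. Limit theorems and local power are treated by Sen \cite{S82}, by Ploberger and Kr\"amer \cite{PK90} and, for triangular arrays, by Evers \cite{E22}. The design problem for this test was raised by Bischoff \cite{B16}. For the constant model and a jump of height $2\Delta$ he showed that placing a fraction $q$ of the observations before the jump produces the trend $2\Delta q\ln(z/q)$, $z\ge q$. He deduced that $q=\ee^{-1}$ dominates every larger fraction, and asked about a connection with the best choice problem. We know of no corresponding design result for other models. The difficulty is that the trend depends nonlinearly on the whole sequence of information matrices, and that residuals of opposite sign cancel. Indeed, we shall see that uniform and $T$-optimal designs can be arbitrarily inefficient for this test.

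We determine how much a good design can guarantee. With the efficiency defined in Section \ref{sec2}, and with infima over all $d$ and all continuous $f$ and $g$, our results give
\begin{equation}\label{summary}
\inf_{f,g}\ \liminf_{n\to\infty}\ \sup_{D\text{ ordered}}\eff(D)=\frac14,
\qquad
\inf_{f,g}\ \liminf_{n\to\infty}\ \sup_{D}\eff(D)=\frac4{\ee^{2}} .
\end{equation}
So the plain, unweighted partial sum test never needs more than four times the sample size of the best procedure, however large the model is.

Section \ref{sec2} introduces the residuals and the test. Section \ref{sec3} contains the results on designs, including versions for discontinuous alternatives and for classes of alternatives, and the link with the best choice problem. The longer proofs are collected in Section \ref{sec4}.

\section{Recursive Residuals}\label{sec2}

An ordered design with replications need not have full rank after $d$ runs, so we allow singular information matrices. Put $X_i=(f(t_1),\dots,f(t_i))^\top$ and $M_i=X_i^\top X_i$, and let $M_i^+$ be the Moore--Penrose inverse. For $\mathbf y\in\R^n$ let $\hat\beta_i=M_i^+X_i^\top(y_1,\dots,y_i)^\top$, with $M_0=0$ and $\hat\beta_0=0$. Call the index $i$ \emph{regular} if $f(t_i)$ lies in the span of $f(t_1),\dots,f(t_{i-1})$. At most $d$ indices are not regular. The recursive residuals are
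$$
e_i(\mathbf y)=\frac{y_i-f(t_i)^\top\hat\beta_{i-1}}{\big(1+f(t_i)^\top M_{i-1}^+f(t_i)\big)^{1/2}}\quad\text{for regular } i,
$$
and we put $e_i(\mathbf y)=0$ otherwise. If $X_d$ has rank $d$, this is the usual definition. We write $e_i(g)$ when $y_i=g(t_i)$.

We recall some standard facts. Write $e_i(\mathbf y)=\sum_{j\le i}a_{ij}y_j$. For regular $i$, the vector $a_i=(a_{ij})_j$ has length one, lies in $\ker X_i^\top$, and is orthogonal to $\ker X_{i-1}^\top$ (vectors are padded with zeros). The dimension of these kernels grows by one exactly at the regular indices. Hence $\sum_{\nu\le i}a_\nu a_\nu^\top$ is the projection which gives the ordinary residuals of the first $i$ observations. It follows that
\begin{align}
R_i:=\min_{\phi\in\F}\sum_{\nu\le i}(g-\phi)^2(t_\nu)&=\sum_{\nu\le i}e_\nu(g)^2,\label{rss}\\
y_i-f(t_i)^\top\hat\beta_i&=a_{ii}\,e_i(\mathbf y),\qquad 0\le a_{ii}\le1,\label{update}\\
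\ell_{ij}:=f(t_j)^\top M_i^+f(t_j)&=1-\sum_{\nu\le i}a_{\nu j}^2,\qquad j\le i.\label{lev}
\end{align}
Moreover, $\ell_{ij}\le1/m$ if the point $t_j$ occurs $m$ times among $t_1,\dots,t_i$.

For $\mathbf b\in\R^n$ let $T_n(\mathbf b)\in C[0,1]$ be the polygon with value $b_1+\dots+b_i$ at $i/n$, $0\le i\le n$. The partial sum process is
$$
Z_n=\frac1{\sqrt n}T_n(\mathbf e(\mathbf Y))=\delta\,h_D+\frac1{\sqrt n}T_n(\mathbf e(\boldsymbol\varepsilon)),
\qquad h_D=\frac1nT_n(\mathbf e(g)).
$$
We call $h_D$ the \emph{trend} of $D$. The following invariance principle is of the kind proved in \cite{S82} and \cite{E22}. Since our designs start with singular matrices, we include a proof in Section \ref{sec4}.

\begin{theorem}\label{fclt}
Let $(D_n)$ be a triangular array of designs and $L\ge1$ a constant. Suppose that for large $n$ the set $\{1,\dots,n\}$ splits into consecutive blocks of length at least $n/L$, such that $\ell_{ij}\le L/(i-b)$ whenever $j\le i$ lie in the block starting at $b+1$. Then $n^{-1/2}T_n(\mathbf e(\boldsymbol\varepsilon))$ converges weakly in $C[0,1]$ to Brownian motion $B$.
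\end{theorem}

We say that an array \emph{has the limit trend} $h$ if it satisfies this condition and $h_{D_n}\to h$ uniformly. Then $Z_n$ converges weakly to $B+\delta h$ for every error distribution.

Fix a sign $s\in\{-1,1\}$ together with the design, and put $u=\Phi^{-1}(1-\alpha/2)$. The one-sided test of Kolmogorov type, used in \cite{B16} with $s=-1$, is
\begin{equation}\label{test}
\text{reject } H_0 \text{ as soon as } sZ_n(z)\ge u .
\end{equation}

\begin{theorem}\label{power}
Let the errors be normal and let $H=\max_z s\,h_D(z)$. The test \eqref{test} has level at most $\alpha$. Its power is at most $2\Phi(\delta H-u)$, and it is at least $\Phi(\delta H-u)$ if $\delta H\ge u$. No test of level $\alpha$, on any design, has power above $\Phi(\delta\Delta-\Phi^{-1}(1-\alpha))$.
\end{theorem}

\begin{proof}
The $e_i(\boldsymbol\varepsilon)$ with regular $i$ are independent and standard normal. L\'evy's inequality gives the level and the upper bound. For the lower bound consider $Z_n$ at a point where $H$ is attained. Finally, the mean vector in \eqref{model} is within Euclidean distance $\delta\Delta$ of a mean vector of $H_0$, and the Neyman--Pearson lemma applies.
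\end{proof}

The last bound is attained asymptotically on a $T$-optimal design. To reach a fixed power in $[1/2,1)$ as $\alpha\to0$, the best procedure therefore needs $\delta\sim u/\Delta$, while \eqref{test} needs $\delta\sim u/H$. For a deviation of given size, $\delta^2$ is proportional to the sample size. With the better of the two signs, the ratio of the required sample sizes is thus the \emph{efficiency}
$$
\eff(D)=\|h_D\|_\infty^2/\Delta^2 .
$$
For the test of Harvey and Collier, which uses $Z_n(1)$, the asymptotic ratio is $h_D(1)^2/\Delta^2$ at every level. The lower bounds behind \eqref{summary} hold at $z=1$ and the upper bounds hold for all $z$. So \eqref{summary} applies to both tests.

\section{Designs for Detecting Alternatives}\label{sec3}

If $\sup\{|g(t)|:f(t)=0\}=\Delta$, then repeated observations at one zero of $f$ have efficiency arbitrarily close to one. We exclude this trivial case from now on. It cannot occur if $\F$ contains the constants.

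We first consider ordered designs. Let
$$
\omega=\sup_t\ \lim_{\eta\downarrow0}\ \sup\{|g(x)-g(y)|:\ |x-t|<\eta,\ |y-t|<\eta\}
$$
be the largest local oscillation of $g$. Since $f$ is continuous, $\omega\le2\Delta$. The next theorem is our main result.

\begin{theorem}\label{main}
Let $f$ be continuous. If $g$ is continuous, there is a sign $s$, depending only on $f$ and $g$, for which a) and b) hold.
\begin{itemize}
\item[a)] For every $N\ge1$ there is an ordered design with $n\le2N+d$ points and exactly $2N$ regular indices, at which the values $e_i(g)$ are
$$
\underbrace{0,\dots,0}_{N},\ \underbrace{s\Delta,\dots,s\Delta}_{N}.
$$
\item[b)] There is an array of ordered designs with limit trend $s\lambda(z-q)_+$, where $q<1/2$ and $\lambda(1-q)>\Delta/2$. Its asymptotic efficiency exceeds $1/4$.
\item[c)] If $g$ is only bounded, there are ordered designs with
$$
\liminf_{n\to\infty}\|h_{D_n}\|_\infty\ge\frac{\Delta^2}{2\Delta+\omega}\ge\frac\Delta4 .
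$$
\end{itemize}
\end{theorem}

For normal errors, part a) is an exact reduction to the simplest change-point problem. Whatever the model is, the recursive residuals are independent normal variables whose mean moves from $0$ to $s\delta\Delta/\sqrt n$ in the middle of the sample.

The design is easy to compute. Half of the observations go to the support of a $T$-optimal design \emph{with its last point left out}. One then moves towards the omitted point and observes whenever the recursive residual of $g$ would equal $s\Delta$. This rule uses $f$ and $g$ only, so the design is fixed before the experiment. The use of one threshold and the factor $1/2$ in the trend recall the prophet inequality in the form of Samuel-Cahn \cite{SC84}, although the proof is different.

If $f$ is a Chebyshev system, the tied points in a) can be pulled slightly apart, so that $X_d$ has rank $d$. This changes the $e_i(g)$ arbitrarily little, by \eqref{rss} in the first half and by continuity in the second.

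The classical designs have no such guarantee. Take $f(t)=(1,t,\dots,t^{d-1})^\top$ and $g(t)=t^d$, so that $\Delta=2^{1-2d}$. For the uniform design the slope of the trend at $z$ tends to the value at $z$ of the monic Legendre polynomial of $[0,z]$, which is $z^d/\binom{2d}{d}$. Its efficiency is therefore asymptotic to $\pi/(4d)$ for large $d$. The $T$-optimal design has weight $1/(2d)$ at its last point, and formula \eqref{misfit} below gives the efficiency $(\ln(2d)/(2d-1))^2$. This is $0.13$ for quadratic and $0.09$ for cubic regression. The same models show that $1/4$ cannot be improved.

\begin{theorem}\label{sharp}
Let $f(t)=(1,t,\dots,t^{d-1})^\top$.
\begin{itemize}
\item[a)] Let $d\ge2$ and $g(t)=t^d$. Every ordered design, of any size, satisfies
$$
|h_D(z)|\le\Big(\frac12+5\Big(\frac{\ln d}{d}\Big)^{1/4}\Big)\Delta z,\qquad z\in[0,1].
$$
\item[b)] Let $d\ge3$ and $\eta>0$. There is a continuous $g$, quadratic up to a change-point $t_0$ and zero afterwards, such that every ordered design satisfies $|h_D(z)|\le(\frac12+\eta)\Delta z$ for all $z$.
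\end{itemize}
\end{theorem}

In polynomial regression the shape of the alternative need not be known exactly. The next result extends a sign property used in \cite{HC77} for convex alternatives.

\begin{theorem}\label{cone}
Let $f(t)=(1,t,\dots,t^{d-1})^\top$ and $g_0(t)=t^d$. If $g\in C^d[0,1]$ and $g^{(d)}\ge d!$, then $e_i(g)\ge e_i(g_0)\ge0$ for every ordered design and every $i$.
\end{theorem}

Hence the power of \eqref{test} with $s=1$ is smallest at $g_0$ within this nonparametric class. The design of Theorem \ref{main}\,b) for $g_0$ therefore has efficiency above $1/4$ also in the maximin sense over the class. By Theorem \ref{sharp}\,a), no ordered design does better in the limit $d\to\infty$.

We now drop the order restriction, as is appropriate if $t$ is a dose or a machine setting. A \emph{contrast} is a functional $c(g)=\sum_{j=0}^kc_jg(x_j)$ with
$$
x_0<\dots<x_k,\qquad c_j\ne0,\qquad\sum_j|c_j|=1,\qquad\sum_jc_jf(x_j)=0 .
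$$
It is \emph{minimal} if every proper subfamily of $f(x_0),\dots,f(x_k)$ is linearly independent. Let $\xi_-$ and $\xi_+$ be the probability measures proportional to $|c_j|$ on the points with $c_j<0$ and $c_j>0$, respectively. The \emph{two-stage $q$-design} of $c$ takes its first $\lfloor qn\rfloor$ runs according to $\xi_-$ and the others according to $\xi_+$. Within each stage the points are interlaced, so that after $i$ runs of the stage a point $x$ has been used $i\,\xi_\pm(\{x\})+O(1)$ times.

\begin{theorem}\label{free}
Let $q\in(0,1)$ and $h_q(z)=2q\ln(z/q)\mathbf 1_{(q,1]}(z)$.
\begin{itemize}
\item[a)] For all continuous $f$ and $g$ there are a sign $s$ and an array of designs whose limit trend $h$ satisfies $s\,h\ge\Delta h_q$ on $[0,1]$. For $q=\ee^{-1}$ its asymptotic efficiency is at least $4\ee^{-2}$.
\item[b)] Let $\F$ contain the constants. The two-stage $q$-design of any contrast $c$ has the limit trend $c(g)h_q$ for all $g$ simultaneously. If $\G\subset C[0,1]$ is compact and convex and $0<\gamma<\min_{\G}\Delta(g)$, then $c$ can be chosen with $c(g)\ge\gamma$ for all $g\in\G$.
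\item[c)] Let $\F$ contain the constants and let $c$ be minimal. Every array of designs on the support of $c$, with any weights and in any order, satisfies $\limsup\|h_{D_n}\|_\infty\le2|c(g)|/\ee$. In the constant model every array of designs satisfies $\limsup\|h_{D_n}\|_\infty\le2\Delta/\ee$.
\end{itemize}
\end{theorem}

Theorems \ref{main}, \ref{sharp} and \ref{free} together prove \eqref{summary}. The function $\Delta h_q$ is the trend found in \cite{B16}. So the situation studied there is the least favourable one when the order is free. In every model with an intercept, switching after the fraction $\ee^{-1}$ is the most efficient way to use a minimal $T$-optimal support.

The constant $\ee^{-1}$ is indeed the one of the best choice problem, for which see Bruss \cite{B84}. In the constant model $e_i(\mathbf y)=\sqrt{1-1/i}\,(y_i-\bar y_{i-1})$, where $\bar y_{i-1}$ is the mean of the earlier values. For bounded $y_i$ and $m\le n$ this gives
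\begin{equation}\label{helmert}
\sum_{i\le m}e_i(\mathbf y)=\sum_{i=2}^m(y_i-\bar y_{i-1})+O(\ln n).
\end{equation}
Let $n$ candidates arrive in random order. Let $U$ be the position of the best one and $V$ the position of the best of its predecessors, with $V=1$ if $U=1$. Then $U$ is uniform, and given $U=i>1$ the position $V$ is uniform on $\{1,\dots,i-1\}$. Hence, for every design,
$$
h_D(1)=E\big(g(t_U)-g(t_V)\big)+O(n^{-1}\ln n).
$$
For a unit jump after run $m$ the expectation is $P(V\le m<U)$. This is the success probability of the rule that lets $m$ candidates pass and then accepts the first record.

The statement on arbitrary convex classes in Theorem \ref{free}\,b) has no analogue for ordered designs, even in the constant model. Take hat functions $b_1,\dots,b_{4J}$ of height one with disjoint supports, numbered from left to right. Let $\G$ consist of all $\sum_l\theta_lb_l$ with $|\theta_l|\le1$ and $\sum_{j=1}^{2J}(\theta_{2j}-\theta_{2j-1})\ge J$. Then $\Delta\ge1/4$ on $\G$. Given an ordered design, pick $J$ pairs $(b_{2j-1},b_{2j})$ whose supports contain at most $n/J$ design points per pair. For each of them choose $\theta_{2j-1}\le0\le\theta_{2j}=\theta_{2j-1}+1$ so that the values at these design points add up to zero, and set the other coefficients to zero. The resulting $g\in\G$ has $|\sum_{\nu\le i}g(t_\nu)|\le\min(i,n/J)$. By \eqref{helmert}, $\|h_D\|_\infty\le(2+\ln J)/J+o(1)$.

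We do not know the best constant in Theorem \ref{main}\,c), nor the best constant for ordered designs in the particular case of straight-line regression.

\section{Proofs}\label{sec4}

We use the classical duality of uniform approximation, which also underlies \cite{KW59} and \cite{DT09}:
\begin{equation}\label{dual}
\Delta(g)=\sup\{c(g):\ c\text{ a minimal contrast}\},
\end{equation}
and the supremum is attained if $g$ is continuous. Indeed, as $\F$ has finite dimension, $\Delta$ is the supremum of the distances between $g$ and $\F$ on finite sets. On a finite set, linear programming duality gives the distance as a maximum over a polytope whose vertices are the minimal contrasts. These have at most $d+1$ points, so compactness gives attainment. The weights $|c_j|$ of a maximizer form a $T$-optimal design. Since the trivial case is excluded, $k\ge1$ whenever $c(g)$ is close enough to $\Delta$.

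\medskip
We now set up the threshold rule. Let $c$ be a minimal contrast with $k\ge1$ and $\gamma=c(g)>0$. Let $s$ be the sign of $c_k$. Replacing $(c,g)$ by $(sc,sg)$, we may assume $0<c_k<1$.

Call $x_0,\dots,x_{k-1}$ \emph{anchors}. Their vectors $f(x_j)$ are linearly independent, and their span contains $f(x_k)$. As long as some $t$ between the last anchor and $x_k$ has $f(t)$ outside the span of the anchor vectors, add such a $t$ as a further anchor. This ends with at most $d$ anchors. Their vectors are linearly independent, and their span $W$ contains $f(t)$ for all $t$ in the interval $I$ from the last anchor to $x_k$.

An \emph{initial design} observes the anchors in increasing order, each at least once, with $n_j$ runs at $x_j$ for $j<k$. Since $g$ can be interpolated on the anchors, \eqref{rss} shows that all its residuals $e_i(g)$ vanish. Put
$$
S=\sum_{j<k}c_j^2/n_j .
$$
Let $(t_1,\dots,t_i)$ be the initial design or a continuation of it by points of $I$, and let $\hat\beta_i$ be fitted to $g$. A next run at $t\in I$ is regular, and its residual is
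$$
\psi_i(t)=\frac{g(t)-f(t)^\top\hat\beta_i}{\big(1+f(t)^\top M_i^+f(t)\big)^{1/2}} .
$$
By \eqref{update},
\begin{equation}\label{left}
\psi_i(t_i)\le e_i(g)\quad\text{whenever } e_i(g)\ge0 .
\end{equation}
The following lemma says that the omitted point keeps a large residual as long as $R_i$ is small, wherever the intermediate runs were placed.

\begin{lemma}\label{key}
If $\lambda>0$ and $c_k\lambda+\sqrt{S(R_i+\lambda^2)}\le\gamma$, then $\psi_i(x_k)\ge\lambda$.
\end{lemma}

\begin{proof}
Every $\rho\in g+\F$ has $c(\rho)=\gamma$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\gamma\le c_k\rho(x_k)+\Big(S\sum_{j<k}n_j\rho(x_j)^2\Big)^{1/2}.
\end{equation}
For $\rho=g-f^\top\hat\beta_i$ this gives $c_k\rho(x_k)\ge\gamma-\sqrt{SR_i}>0$. Hence $\psi:=\psi_i(x_k)$ is positive.

Now append a run at $x_k$ tentatively, and let $\rho$ be $g$ minus the new fit. By \eqref{rss} the new residual sum of squares is $R_i+\psi^2$, and by \eqref{update} we have $\rho(x_k)\le\psi$. So \eqref{cs} yields
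$$
\gamma\le c_k\psi+\sqrt{S(R_i+\psi^2)}.
$$
The right-hand side is strictly increasing in $\psi>0$. Therefore $\psi\ge\lambda$.
\end{proof}

\begin{lemma}\label{threshold}
Let $g$ be continuous, $\lambda>0$ and $\lambda(c_k+\sqrt{NS})\le\gamma$. Then the initial design has an ordered continuation by $N$ points of $I$ with $e_i(g)=\lambda$ at each of them.
\end{lemma}

\begin{proof}
Suppose that $\nu<N$ such points have been added, and let $i$ be the current size of the design. Then $R_i+\lambda^2=(\nu+1)\lambda^2\le N\lambda^2$. So $\psi_i(x_k)\ge\lambda$ by Lemma \ref{key}, while $\psi_i(t_i)\le\lambda$ by \eqref{left}. The function $\psi_i$ is continuous. Take for $t_{i+1}$ the first $t\in[t_i,x_k]$ with $\psi_i(t)=\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In a) and b) choose $c$ with $\gamma=\Delta$. We use repeatedly that
\begin{equation}\label{alloc}
n_j\ge\frac{m|c_j|}{1-c_k}\ \text{ for all } j<k\qquad\Longrightarrow\qquad S\le\frac{(1-c_k)^2}{m}.
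\end{equation}

a) Start with $n_j=\lceil N|c_j|/(1-c_k)\rceil$ and one run at each further anchor. This initial design has $\sum_{j<k}(n_j-1)<N$ regular indices. Increase $n_0$ until it has exactly $N$. By \eqref{alloc}, $c_k+\sqrt{NS}\le1$. So Lemma \ref{threshold} applies with $\lambda=\Delta$.

b) The function
$$
F(q)=\frac{1-q}{c_k+(1-c_k)\sqrt{(1-q)/q}}
$$
has $F(1/2)=1/2$ and $F'(1/2)=-c_k<0$. Choose $q<1/2$ and $\lambda$ with $\Delta/2<\lambda(1-q)<\Delta F(q)$. Then choose $q'\in(0,q)$ with
$$
\lambda\big(c_k+(1-c_k)\sqrt{(1-q)/q'}\,\big)\le\Delta .
$$
For large $n$ let $N=\lfloor(1-q)n\rfloor$. Of the first $n-N$ runs, give $\lceil q'n|c_j|/(1-c_k)\rceil$ to $x_j$, $j<k$, and spread the remaining $(q-q')n+O(1)$ evenly over all anchors. By \eqref{alloc} with $m=q'n$, Lemma \ref{threshold} applies. The trends converge uniformly to $\lambda(z-q)_+$.

To check the condition of Theorem \ref{fclt}, take as blocks the runs at each anchor and the last $N$ runs. All blocks have length of order $n$. In the block of an anchor, $\ell_{ij}\le1/(i-b)$. In the last block, $M_i$ has range $W$ and its eigenvalues on $W$ are at least a fixed multiple of $n$. As $f$ is bounded, $\ell_{ij}=O(1/n)$ there.

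c) Fix $\omega'>\omega$ and, by \eqref{dual}, a minimal contrast with $\gamma$ close to $\Delta$. Put $q=(\gamma+\omega')/(2\gamma+\omega')$ and $m=\lfloor qn\rfloor$. Take $n_j=\lceil m|c_j|/(1-c_k)\rceil$ and one run at each further anchor, which needs at most $m+d$ runs. We add points with $e_i(g)\in[\gamma,\gamma+\omega']$ as long as $i<n$ and $R_i\le(m-1)\gamma^2$.

This is possible for the following reason. Lemma \ref{key} and \eqref{alloc} give $\psi_i(x_k)\ge\gamma$, and \eqref{left} gives $\psi_i(t_i)\le\gamma+\omega'$. If $\psi_i$ omitted $[\gamma,\gamma+\omega']$ on $[t_i,x_k]$, this interval would be the union of the nonempty sets $\{\psi_i<\gamma\}$ and $\{\psi_i>\gamma+\omega'\}$. At a common point of their closures, $\psi_i$ would have local oscillation at least $\omega'$. But $\psi_i$ is a continuous function plus $g$ times a continuous function with values in $(0,1]$. So its local oscillation is at most $\omega$.

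If the procedure uses all $n$ runs, the residuals add up to at least $\gamma(n-m-d)$. Otherwise it stops with a sum of at least
$$
\frac{R_i}{\gamma+\omega'}\ge\frac{(m-1)\gamma^2}{\gamma+\omega'},
$$
and we put the remaining runs at $x_k$. In both cases $\|h_D\|_\infty\ge\gamma^2/(2\gamma+\omega')-O(1/n)$. Let $\gamma\to\Delta$ and $\omega'\to\omega$ along a diagonal sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Suppose that $p_1,p_2\in g+\F$, $t_0\in(0,1)$ and $\tau\ge0$ satisfy
\begin{equation}\label{two}
|p_1|\le\tau\ \text{ and }\ |p_2|\le1+\tau\ \text{ on }[0,t_0],\qquad|p_2|\le\tau\ \text{ on }[t_0,1].
\end{equation}
Consider the first $i$ points of an ordered design, and let $m$ of them lie in $[0,t_0]$. These are the first $m$. Then $R_m\le m\tau^2$ and $R_i\le m(1+\tau)^2+(i-m)\tau^2$. By \eqref{rss} and the Cauchy--Schwarz inequality,
$$
\sum_{\nu\le i}|e_\nu(g)|\le\sqrt{mR_m}+\sqrt{(i-m)R_i}\le i\tau+(1+\tau)\sqrt{m(i-m)}\le\frac{1+3\tau}{2}\,i .
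$$
So \eqref{two} implies $|h_D(z)|\le(1+3\tau)z/2$.

a) Let $C_j$ be the Chebyshev polynomials, $C_j(\cos\varphi)=\cos j\varphi$. After scaling $g$ and adding an element of $\F$, we may take $g(t)=C_d(2t-1)$, so that $\Delta=1$. Put $\kappa=(d^{-1}\ln d)^{1/4}$, which lies in $[1/d,\,0.78]$, and $t_0=1-\kappa^4$. The polynomial $p_1(t)=t_0^dC_d(2t/t_0-1)$ lies in $g+\F$, and $|p_1|\le t_0^d\le1/d\le\kappa$ on $[0,t_0]$. Next let
$$
p_2(t)=C_d(2t-1)-\kappa\sum_{j=1}^d(1-\kappa)^{j-1}C_{d-j}(2t-1).
$$
With $2t-1=\cos\varphi$ and $w=\exp(-\mathrm i\varphi)$, this is the real part of
$$
w^{-d}\Big(1-\kappa\sum_{j=1}^d(1-\kappa)^{j-1}w^j\Big).
$$
Extending the sum to infinity changes the bracket by at most $(1-\kappa)^d\le t_0^d\le\kappa$ and turns it into $(1-w)/(1-(1-\kappa)w)$. Now
$$
|1-w|^2=4(1-t),\qquad|1-(1-\kappa)w|^2=\kappa^2+(1-\kappa)|1-w|^2 .
$$
Hence
$$
|p_2(t)|\le\min\big\{(1-\kappa)^{-1/2},\ 2\sqrt{1-t}/\kappa\big\}+\kappa .
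$$
Since $(1-\kappa)^{-1/2}\le1+2\kappa$ for $\kappa\le0.78$, condition \eqref{two} holds with $\tau=3\kappa$.

b) The quadratic $P(x)=2\big((1+2^{-1/2})x-1\big)^2-1$ maps $[0,1]$ onto $[-1,1]$ and has $P(1)=0$. Let $g(t)=P(t/t_0)\mathbf 1_{[0,t_0]}(t)$. Then \eqref{two} holds with $p_1=g-P(\cdot/t_0)$, $p_2=g$ and $\tau=0$. So $|h_D(z)|\le z/2$.

A best approximation $\phi\in\F$ of $g$ has $\|\phi\|_\infty\le2$, hence $\|\phi'\|_\infty\le4d^2$ by Markov's inequality. As $g$ takes both values $\pm1$ in $[0,t_0]$, we get $\Delta\ge1-2d^2t_0$. It remains to take $t_0$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cone}]
By linearity it suffices to show that $v^{(d)}\ge0$ implies $e_i(v)\ge0$. If there are fewer than $d$ distinct points among $t_1,\dots,t_{i-1}$, then $v$ can be interpolated at $t_1,\dots,t_i$, and $e_i(v)=0$. Otherwise we use Jacobi's formula, a consequence of Cramer's rule and the Cauchy--Binet identity. It expresses the least squares polynomial as a convex combination of the polynomials interpolating $v$ at $d$ distinct earlier points $x_1,\dots,x_d$. Each interpolation error at $t_i$ has the form $v^{(d)}(\zeta)\prod_j(t_i-x_j)/d!$. It is nonnegative because the design is ordered.
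\end{proof}

\begin{proof}[Proof of Theorem \ref{free}]
Let $c$ be a contrast with $p=\sum_{c_j>0}c_j\in(0,1)$, and put $r=(1-p)/p$. Assume that
\begin{equation}\label{phi}
\text{some }\phi\in\F\text{ equals $1$ on the support of $\xi_-$ and $r$ on the support of }\xi_+ .
\end{equation}
Consider the two-stage $q'$-design, $0<q'<1$. The two stages serve as blocks in Theorem \ref{fclt}. Indeed, a point that occurs among the first $i$ runs of a stage occurs there at least a fixed multiple of $i$ times.

Let $\rho_z$ be $g$ minus its least squares fit with respect to the measure $\min(z,q')\xi_-+(z-q')_+\xi_+$. On the support of this measure, $\rho_z$ depends continuously on $z$ in $(0,q')$ and in $(q',1]$. Uniformly for $i/n$ in compact subsets of these intervals, $e_i(g)=\rho_{i/n}(t_i)+o(1)$. By \eqref{rss}, any $\eta n$ indices contribute at most $\sqrt\eta\,\Delta$ to the trend. Because of the interlacing, the trends therefore converge uniformly to a function $h$ with
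$$
h'(z)=\int\rho_z\,d\xi_-\quad(z<q'),\qquad h'(z)=\int\rho_z\,d\xi_+\quad(z>q').
$$
For $z<q'$ the normal equation belonging to $\phi$ gives $h'(z)=0$. For $z>q'$ this normal equation and the identity $c(\rho_z)=c(g)$ read
$$
q'\!\int\rho_z\,d\xi_-+r(z-q')\int\rho_z\,d\xi_+=0,\qquad
\int\rho_z\,d\xi_+-r\int\rho_z\,d\xi_-=(1+r)c(g).
$$
Solving and integrating, we obtain
\begin{equation}\label{twostage}
h(z)=c(g)\,\frac{(1+r)q'}{r^2}\,\ln\Big(1+\frac{r^2(z-q')_+}{q'}\Big).
\end{equation}

b) If $\F$ contains the constants, then $p=1/2$, $r=1$, and \eqref{phi} holds with $\phi=1$. For $q'=q$, formula \eqref{twostage} becomes $c(g)h_q$. The multiples $\theta c$ of contrasts with $0\le\theta\le1$ form a convex set. The minimax theorem and \eqref{dual} give $\sup_c\min_{\G}c(g)=\min_{\G}\Delta(g)$, which proves the second claim.

a) Take a minimal contrast with $c(g)=\Delta$. Replacing $(c,g)$ by $(-c,-g)$ if necessary, assume $p\ge1/2$. This fixes $s$. If $p=1$, use $\xi_+$ throughout. The argument above then gives $h'(z)=c(\rho_z)=\Delta$, and $z\ge h_q(z)$.

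Let $p<1$, so that $0<r\le1$. By minimality, the restrictions of the elements of $\F$ to the support of $c$ are exactly the vectors annihilated by $c$. Since $pr=1-p$, condition \eqref{phi} holds. Choose $q'=rq$. For $y=z/q\ge1$, formula \eqref{twostage} gives
$$
h(z)=\Delta q\,\frac{1+r}{r}\,\ln(1-r^2+ry).
$$
So we have to show that $ry-y^{2r/(1+r)}\ge-(1-r^2)$. This is clear for $r=1$. For $r<1$ put $\nu=(1+r)/(1-r)$, so that $1+1/\nu=2/(1+r)$. The left-hand side is convex in $y$. Its minimum is $-(1-r)y_*/2$, attained at $y_*=(1+1/\nu)^\nu$. Since $(1+1/\nu)^{\nu+1}\le4$ for $\nu\ge1$, we have $y_*\le2(1+r)$, as required.

c) By symmetry it suffices to bound the partial sums from above when $\gamma=c(g)\ge0$. The residuals vanish as long as some point of the support is unused. Once all points have been used, with current counts $n_l$, let $\rho$ be $g$ minus the current fit. The normal equations say that $(n_l\rho(x_l))_l$ is proportional to $(c_l)_l$, and $c(\rho)=\gamma$. Hence
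\begin{equation}\label{misfit}
\rho(x_j)=\gamma A\,\frac{c_j}{n_j},\qquad A=\Big(\sum_l\frac{c_l^2}{n_l}\Big)^{-1},
\end{equation}
and the residual sum of squares is $\gamma^2A$. Note that $A\le n_j/c_j^2$ for every $j$. In particular the first nonzero residual is $O(1)$, and $|\rho(x_j)|\le\gamma/|c_j|$. A further run at $x_j$ therefore has the residual
$$
\gamma Ac_j\ln(1+1/n_j)+O(1/n_j).
$$
The error terms add up to $O(\ln n)$, uniformly over all designs.

Introduce the weighted geometric means $G_\pm=\prod_{\pm c_l>0}(n_l/|c_l|)^{2|c_l|}$. Let $m$ be the total number of runs at points with $c_l<0$. We may assume $0<m<n$. The inequality between arithmetic and geometric means gives, at all times,
$$
\frac1A\ge\frac1{2G_+}+\frac1{2G_-},\qquad G_-\le2m,\qquad G_+\le2(n-m).
$$
Thus $A\le4mG_+/(2m+G_+)$, and this bound increases with $G_+$. A run at a point with $c_j>0$ raises $\ln G_+$ by $2c_j\ln(1+1/n_j)$. The other runs have nonpositive residuals and leave $G_+$ unchanged. Up to $O(\ln n)$, every partial sum is therefore at most
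$$
\frac\gamma2\int_0^{2(n-m)}\frac{4m}{2m+G}\,dG=2\gamma m\ln\frac nm\le\frac{2\gamma n}{\ee}.
$$

In the constant model a partial sum is a linear function of $(g(t_i))_i$ whose coefficients do not depend on the design. On the cube $[\inf g,\sup g]^n$ it is extremal at a vertex. A vertex corresponds to a design on the support of a two-point contrast with $\gamma=(\sup g-\inf g)/2=\Delta$, so the bound just proved applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fclt}]
By \eqref{lev}, $\ell_{ij}$ is nonincreasing in $i$ and $\sum_{\nu>i}a_{\nu j}^2\le\ell_{ij}$. The assumption thus gives $\ell_{ij}\le L^2/(i-j)$ for all $i>j$. Splitting the following sum at $\nu=j+\lceil\sqrt n\,\rceil$ and using the Cauchy--Schwarz inequality on both parts, we get
$$
\max_j\sum_{\nu\ge j}|a_{\nu j}|=O(n^{1/4}).
$$
So the coefficient of each $\varepsilon_j$ in the normalized process tends to zero uniformly. The residuals are uncorrelated, and all but at most $d$ of them have variance one. Lindeberg's theorem gives convergence of the finite-dimensional distributions.

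For tightness write $\varepsilon_j=\varepsilon_j'+\varepsilon_j''$ by truncation and centring, where $\varepsilon_j'$ is bounded and $\varepsilon_j''$ has an arbitrarily small variance $\tau^2$. Orthonormality gives
$$
E\Big(\sum_{m<\nu\le i}e_\nu(\boldsymbol\varepsilon')\Big)^4\le3\,E(\varepsilon_1')^4\,(i-m)^2 .
$$
So the process built from $\boldsymbol\varepsilon'$ is tight by Kolmogorov's moment criterion.

Next write $e_i(\boldsymbol\varepsilon'')=a_{ii}\varepsilon_i''+\pi_i$. By \eqref{lev}, $E\pi_i^2\le\tau^2\ell_{ii}$. There are at most $L$ blocks, so $\sum_i\sqrt{\ell_{ii}}\le2L\sqrt n$. Together with Doob's inequality for the partial sums of $a_{ii}\varepsilon_i''$, this gives
$$
E\,\big\|n^{-1/2}T_n(\mathbf e(\boldsymbol\varepsilon''))\big\|_\infty\le(2+2L)\tau .
$$
Since $\tau$ is arbitrarily small, the whole process is tight.
\end{proof}

\end{document}
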